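\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{What the Connection Laplacian Cannot Hear:\\ from Cellular Sheaves to Isospectral Tensor Bundles}
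\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the topology of a closed $d$-dimensional Riemannian manifold is determined by the spectra of its Connection Laplacians on scalar, vector and tensor fields. We first prove that the spectra of all tensor orders, taken together, determine neither the Hodge spectrum on one-forms, for $d\ge3$, nor any of the Betti numbers $b_2,\dots,b_{d-2}$, for $d\ge5$. Orientability is determined, but only at an order close to the dimension. For every $d\ge4$, we construct an orientable and a non-orientable manifold, both connected, whose spectra agree on every tensor bundle of order at most $d-3$, whereas order $d$ always suffices. If disconnected manifolds are admitted and $d\ge3$ is odd, the least order that decides orientability is exactly $d-1$. The examples come from a procedure that places an arbitrary orthogonal cellular sheaf of rank at least two inside the tangent bundle of a torus bundle, with only its determinant tied to the topology. As a consequence, classifiers that read the correlations of linearly filtered white noise perform at chance on these pairs, at the corresponding orders.
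\end{abstract}

\begin{IEEEkeywords}
Connection Laplacian, Tangent Bundle Signal Processing, Cellular Sheaves, Isospectral Manifolds, Betti Numbers, Orientability
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Laplacian eigenvalues are a standard description of a curved domain. They are the frequencies on which convolutional filters act, and they serve as signatures for shape recognition \cite{reuter}. Replacing scalar signals by vector fields leads to the Connection Laplacian, which also encodes parallel transport. This operator can be approximated by a cellular sheaf on sampled points \cite{vdm,sw17}, and Battiloro, Wang, Riess, Di Lorenzo and Ribeiro \cite{tnn} based a theory of convolutional filters and neural networks on it. The theory has since been extended to Hilbert bundles \cite{hilb}.

The last experiment of \cite{tnn} asks whether this operator carries enough information to recognize the domain: a torus has to be told from an immersed Klein bottle, using uninformative inputs. With linear filters, vector signals did markedly better than scalar ones. This raises a basic question. Which topological properties are recorded in the frequencies of vector fields, and which others appear if one continues to tensor fields of higher and higher order? We study this question for the two invariants that most directly separate the torus from the Klein bottle, namely Betti numbers and orientability.

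\subsection{Related Works}
Sunada's method \cite{sunada} produces closed manifolds that are isospectral on all tensor bundles. Their Hodge Laplacians are isospectral too, so they have the same Betti numbers and the same orientability. Ikeda \cite{ikeda} found lens spaces that are isospectral on forms up to a given degree and not in the next one. Lauret, Miatello and Rossetti \cite{lmr} showed that the Hodge spectra of all degrees do not determine the spectra on other natural bundles. Theorem~\ref{th:all} below goes in the opposite direction.

The closest work is that of Miatello and Rossetti \cite{mr} on flat manifolds, where the Hodge and Connection Laplacians coincide. They give pairs that are isospectral on functions and have different Betti numbers; the Connection Laplacian on forms separates these pairs. They also give an orientable and a non-orientable manifold that are isospectral on $p$-forms exactly for odd $p$; the scalar spectrum separates this pair.

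B\'erard and Webb \cite{bw} proved that the Neumann spectrum does not determine the orientability of a surface with boundary. They asked whether the same can happen for closed manifolds; see also \cite{rs}. It cannot happen for closed hyperbolic surfaces \cite{dr08}. On the algorithmic side, Singer and Wu \cite{odm} detect orientability from the determinants of the discrete transport maps, which amounts to using tensors of order $d$.

We borrow several tools. Fourier analysis along the fibers of a torus bundle with hyperbolic monodromy appears in \cite{ads,bdv}, and torus actions are an established source of isospectral metrics \cite{schueth}. The fact that a symmetry contributes to a heat trace only through the Fourier modes it fixes is exploited in \cite{mr,dr04}. We also use the shift-and-add property of maximal-length binary sequences \cite{golomb}.

\subsection{Contributions}
All spectra below are those of Levi-Civita Connection Laplacians on closed $d$-manifolds, unless they are called Hodge spectra.
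\begin{enumerate}
\item \emph{No tensor order determines the Betti numbers.} For $d\ge5$, there are connected manifolds that are isospectral on all tensor bundles and differ in each of $b_2,\dots,b_{d-2}$. For $d\ge3$, there are such pairs with different Hodge spectra on one-forms (Theorem~\ref{th:all}).
\item \emph{Orientability needs almost full order.} For $d\ge4$, there are connected manifolds, only one of them orientable, that are isospectral on all tensor bundles of order at most $d-3$. In particular, they are isospectral on functions and vector fields simultaneously (Theorem~\ref{th:conn}).
\item \emph{The exact order in odd dimension.} Among possibly disconnected manifolds of odd dimension $d\ge3$, order $d-1$ decides orientability and order $d-2$ does not (Theorem~\ref{th:sharp}).
\end{enumerate}
The order-zero part of Theorem~\ref{th:conn} is the situation that B\'erard and Webb asked about, for $d\ge4$. The main difficulty addressed here lies at positive order, where the Laplacian sees parallel transport and hence, one would expect, the gluing maps of a torus bundle. We construct metrics for which the transport along the base can be prescribed independently of these maps, apart from its determinant.

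\subsection{Paper Outline}
Section~\ref{sec:prelim} fixes the definitions, and Table~\ref{tab:not} collects the notation. Section~\ref{sec:real} turns cellular sheaves into manifolds and computes their spectra. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:class} applies them to classification and gives an example, and Section~\ref{sec:concl} lists what remains open. The longer proofs are in the Appendix.

\begin{table}[t]
\centering
\begin{tabular}{|c|c|}
\hline
Manifold of dimension $d$ & $\M$\\ \hline
Tensor type & $\E\subset(\R^d)^{\otimes k}$\\ \hline
Spectrum on signals of type $\E$ & $\Spec_\E(\M)$\\ \hline
Base and fiber & $\B$, \ $\T^n=\R^n/\Z^n$\\ \hline
Sheaf transport on edge $e$ & $U_e\in O(n)$\\ \hline
Gluing map on edge $e$ & $A_e\in GL_n(\Z)$\\ \hline
Union of multisets & $\uplus$\\ \hline
\end{tabular}
\caption{Notation}\label{tab:not}
\end{table}

\section{Preliminary Definitions}\label{sec:prelim}

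Manifolds and metrics are smooth. Closed means compact and without boundary. A disconnected manifold is orientable if all its components are.

\subsection{Tensor Signals and Their Spectra}
\begin{definition}[Tensor Type]
A tensor type of order $k\ge0$ is an $O(d)$-invariant subspace $\E\subset(\R^d)^{\otimes k}$. For a Euclidean vector bundle $\mathcal W$ of rank $d$, the bundle $\E(\mathcal W)\subset\mathcal W^{\otimes k}$ consists of the tensors whose components in an orthonormal frame lie in $\E$. A signal of type $\E$ on $\M$ is a section of $\E(\cT\M)$.
\end{definition}

Functions have order $0$, the tangent bundle signals of \cite{tnn} have order $1$, and $p$-forms have the type $\Lambda^p$ of order $p$. For each type, the Levi-Civita connection defines the Connection Laplacian $\Delta=-\nabla^*\nabla$. On a closed manifold, $\Spec_\E(\M)$ denotes the multiset of eigenvalues of $-\Delta$, which is the operator associated with the energy $\int_\M|\nabla\F|^2$.

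\begin{definition}[Isospectrality up to Order $k$]
Two closed $d$-manifolds $\M_+$ and $\M_-$ are isospectral up to order $k$ if $\Spec_\E(\M_+)=\Spec_\E(\M_-)$ for every type $\E$ of order at most $k$. They are isospectral at all orders if this holds for every $k$.
\end{definition}

\subsection{Orthogonal Sheaves on a Collared Base}
\begin{definition}[Collared Base]
A collared base is a closed, connected, oriented Riemannian manifold $\B$ with finitely many disjoint collars $C_e$. Each collar is a domain isometric to a product $[0,1]\times Y_e$, with $Y_e$ closed and connected, possibly a point. We call the first coordinate $s$. The graph of $\B$ has a node for each component of the complement of the collars, and an edge for each collar, directed by increasing $s$.
\end{definition}

An orthogonal cellular sheaf of rank $n$ on a graph has stalks $\R^n$ and orthogonal restriction maps \cite{hg,tnn}. We only need the resulting transports along the directed edges, so we identify the sheaf with a family $U=(U_e)$ in $O(n)$. Loops are allowed.

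The sheaf defines a flat Euclidean bundle $\V_U$ over $\B$. Take the trivial bundle with fiber $\R^n$ over each collar and over the rest of $\B$. Glue a collar vector $v$ to the outside vector $v$ at $s=0$, and to $U_ev$ at $s=1$. In rank one, a family of signs $\varepsilon=(\varepsilon_e)$ gives a flat line bundle, denoted by $\cL_\varepsilon$.

\section{From Cellular Sheaves to Tangent Bundles}\label{sec:real}

We now place a flat torus $\T^n$, with $n\ge2$, over each point of $\B$, and deform it along the collars. The total dimension is $d=\dim\B+n$.

\subsection{Realization of a Sheaf}
\begin{definition}[Admissible Path]
A profile is a pair $(\sigma,w)$ of smooth functions on $[0,1]$, with $w>0$, such that $\sigma=0$ and $w=1$ near the endpoints. A smooth path $H:[0,1]\to GL_n(\R)$ with $H(0)=I$ is admissible for this profile if $S=H'H^{-1}$ satisfies
\begin{equation}\label{eq:adm}
S^T=S,\qquad S^2=\sigma^2I,\qquad \det H=w.
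\end{equation}
\end{definition}

Along such a path, every principal direction of the torus stretches or shrinks at the same rate $|\sigma|$. We remain free to choose which directions shrink, and this is enough to reach any endpoint.

\begin{proposition}[Steering]\label{pr:steer}
For any $G_1,\dots,G_r\in SL_n(\R)$, there are paths $H_1,\dots,H_r$, admissible for one common profile, with $H_j(1)=G_j$. If $n=2$, one can take $w\equiv1$.
\end{proposition}
\begin{proof} See Appendix~\ref{ap:steer}. \end{proof}

\begin{definition}[Realization]\label{def:real}
Let $U_e\in O(n)$ and $A_e\in GL_n(\Z)$, and let $H_e$ be paths, admissible for a common profile, such that
\begin{equation}\label{eq:glue}
U_eH_e(1)=A_e.
\end{equation}
Give $C_e\times\T^n$ the metric $g_\B+|H_e(s)\,\dd x|^2$, and use $g_\B+|\dd x|^2$ over the rest of $\B$. Glue a fiber point $x$ over the collar to the outside point $x$ at $s=0$, and to $A_ex$ at $s=1$. The resulting closed manifold is a realization of $U$ with gluing maps $(A_e)$.
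\end{definition}

The metric is smooth, because $H_e$ is constant near the endpoints and $|H_e(1)\,\dd x|=|A_e\,\dd x|$. By Proposition~\ref{pr:steer}, a realization exists whenever $\det U_e=\det A_e$ for all $e$. Moreover, finitely many such data can be realized with the same profile.

\subsection{Frequency Representation along the Fibers}
The gluing maps define a monodromy homomorphism $\pi_1(\B)\to GL_n(\Z)$. Let $\Gamma_0$ be its image, and let $\widehat\B\to\B$ be the connected covering associated with its kernel. The realization is $\X/\Gamma_0$, where
\begin{equation}
\X=\widehat\B\times\T^n,\qquad \gamma(b,x)=(\gamma b,\gamma x).
\end{equation}
For a subgroup $\Gamma\subset\Gamma_0$ of finite index, $\X/\Gamma$ is closed and connected. Since $\B$ is oriented, $\X/\Gamma$ is orientable exactly when $\det\gamma=1$ for all $\gamma\in\Gamma$.

The translations $t_y(b,x)=(b,x+y)$ are isometries of $\X$. A complexified signal on $\X$ has frequency $\xi\in\Z^n$ if $t_y^*\F=e^{2\pi i\xi\cdot y}\F$ for all $y$. Let $\Spec^\xi_\E(\X)$ be the spectrum of the energy on the square-integrable signals of frequency $\xi\neq0$. It depends only on $\X$ and $\xi$, and it is constant on the orbits of the action $\gamma\cdot\xi=\gamma^{-T}\xi$ of $\Gamma_0$. Let $\Spec^0_\E(\X/\Gamma)$ be the spectrum of the energy on those signals on $\X/\Gamma$ whose lifts have frequency zero.

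\begin{proposition}[Frequency Splitting]\label{pr:split}
Suppose that no element of $\Gamma$ other than $I$ has the eigenvalue $1$. Let $\Omega$ contain exactly one point of each $\Gamma$-orbit in $\Z^n\setminus\{0\}$. Then, for every type $\E$,
\begin{equation}\label{eq:split}
\Spec_\E(\X/\Gamma)=\Spec^0_\E(\X/\Gamma)\uplus\biguplus_{\xi\in\Omega}\Spec^\xi_\E(\X).
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{ap:split}. \end{proof}

We call the last union in \eqref{eq:split} the \emph{oscillating part} of the spectrum. If $\Gamma$ is replaced by a subgroup of index two, each orbit splits into two. Hence the oscillating part is doubled, whichever subgroup is chosen.

\subsection{The Zero Frequency}
Extend $\sigma$ by $0$ and $w$ by $1$ outside the collars. Over a collar, let $v_1,\dots,v_n$ be an orthonormal frame of $\V_U$. Let $L_j$ be the skew endomorphism of $\cT\B\oplus\V_U$ that sends $\partial_s$ to $v_j$, sends $v_j$ to $-\partial_s$, and vanishes on their orthogonal complement. It acts on tensors as a derivation. For a section $\f$ of $\E(\cT\B\oplus\V_U)$, set
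\begin{equation}\label{eq:Q}
Q(\f)=\int_\B\Big(|\nabla\f|^2+\sigma^2\sum_{j=1}^n|L_j\f|^2\Big)\,w,
\end{equation}
where $\nabla$ combines the Levi-Civita connection of $\B$ with the flat connection of $\V_U$. Since $L_j$ is linear in $v_j$, the sum does not depend on the orthonormal frame.

\begin{proposition}[Zero Frequency]\label{pr:zero}
For a realization $\M$ of $U$, the multiset $\Spec^0_\E(\M)$ is the spectrum of $Q$ relative to the squared norm $\int_\B|\f|^2w$. For a given collared base and profile, it therefore depends only on the isomorphism class of the flat Euclidean bundle $\V_U$. The same holds for $\X/\Gamma$, with all data lifted to $\widehat\B/\Gamma$.
\end{proposition}
\begin{proof}
Over a collar, let $v_i$ be the vertical vector field given by the $i$th column of $H_e^{-1}$. Elsewhere let $v_i=\partial/\partial x_i$. These frames are orthonormal and translation invariant. By \eqref{eq:glue}, components in them are glued by $I$ at $s=0$ and by $U_e$ at $s=1$. Thus signals $\F$ of frequency zero correspond to sections $\f$ of $\E(\cT\B\oplus\V_U)$.

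Outside the collars the metric is a product. Over a collar, $Y_e$ is a Riemannian factor, and the brackets are $[\partial_s,v_i]=-\sum_jS_{ij}v_j$ and $[v_i,v_j]=0$. Because $S$ is symmetric, the rules
\begin{gather*}
\nabla_{\partial_s}\partial_s=0,\qquad \nabla_{\partial_s}v_i=0,\\
\nabla_{v_i}\partial_s=\textstyle\sum_jS_{ij}v_j,\qquad \nabla_{v_i}v_j=-S_{ij}\partial_s
\end{gather*}
define a metric and torsion-free connection, hence the Levi-Civita connection. So the derivatives of $\F$ along the base are those in \eqref{eq:Q}. The components of $\F$ are constant on fibers, which gives $\nabla_{v_i}\F=\sum_jS_{ij}L_j\f$. By \eqref{eq:adm},
\[
\sum_i|\nabla_{v_i}\F|^2=\sum_{j,l}(S^2)_{jl}\langle L_j\f,L_l\f\rangle=\sigma^2\sum_j|L_j\f|^2.
\]
Integration over a fiber contributes its volume $\det H_e=w$. The computation is local, so it also applies to coverings.
\end{proof}

The gluing maps, which determine the topology of $\M$, do not appear in \eqref{eq:Q}. All our constructions rest on this fact.

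\subsection{Diagonal Sheaves}
Write $[n]=\{1,\dots,n\}$. For a diagonal sign matrix $D$ and $J\subset[n]$, put $D^J=\prod_{i\in J}D_{ii}$. Let $\E_J$ be the subbundle of $\E(\cT\B\oplus\R^n)$ on which every $\mathrm{id}\oplus D$ acts as the scalar $D^J$. Let $\Sigma_J(\varepsilon)$ be the spectrum of the form \eqref{eq:Q} on $\E_J\otimes\cL_\varepsilon$, relative to the same weighted norm.

\begin{proposition}[Parity Splitting]\label{pr:par}
Let $\E$ have order $k$, and let every $U_e$ be a diagonal sign matrix. Then the spectrum of $Q$ on $\E(\cT\B\oplus\V_U)\otimes\cL_\varepsilon$ is
\begin{equation}
\biguplus_{J\subset[n],\ |J|\le k}\Sigma_J\big((\varepsilon_eU_e^J)_e\big).
\end{equation}
\end{proposition}
\begin{proof}
Diagonal sign matrices commute with the $U_e$, so they act on $\V_U$ by parallel isometries. They preserve $Q$ and the norm, and both therefore split over the joint eigenspaces. On the eigenspace indexed by $J$, the gluing at the end of $C_e$ is the scalar $\varepsilon_eU_e^J$. A tensor product of $k$ frame vectors belongs to the index $J$ formed by those $i$ for which $v_i$ occurs an odd number of times. Hence only $|J|\le k$ occurs.
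\end{proof}

\section{Topology and Tensor Order}\label{sec:main}

\subsection{Betti Numbers and Hodge Spectra}
On forms, the Hodge Laplacian differs from $\nabla^*\nabla$ by a curvature term, and its kernel gives the Betti numbers. One might hope to recover this information from the infinitely many other tensor types. In general this is impossible.

\begin{theorem}\label{th:all}
There are closed, connected, orientable Riemannian $d$-manifolds $\M_+$ and $\M_-$, isospectral at all orders, with either of the following properties:
\begin{enumerate}
\item[(a)] for any given $d\ge3$, their Hodge Laplacians on one-forms have different spectra;
\item[(b)] for any given $d\ge5$, their Betti numbers satisfy
\[
b_p(\M_+)-b_p(\M_-)=2\binom{d-4}{p-2},\quad 2\le p\le d-2.
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{ap:all}. \end{proof}

\begin{remark}
The dimension in (a) is optimal. On a closed surface, the two Laplacians agree on $0$-forms and $2$-forms. These two spectra give the nonzero Hodge spectrum on one-forms. They also give $b_0$, $b_2$ and, through the heat trace, the Euler characteristic, and hence $b_1$.
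\end{remark}

\subsection{Orientability}
Orientability can always be read at order $d$. Indeed, the multiplicity of $0$ counts the components on functions, and it counts the orientable components on $d$-forms. The next result shows that this order can be lowered by at most two.

\begin{theorem}\label{th:conn}
For every $d\ge4$, there are closed, connected Riemannian $d$-manifolds $\M_+$ and $\M_-$, isospectral up to order $d-3$, such that $\M_+$ is orientable and $\M_-$ is not. Their Connection Laplacians on $(d-2)$-forms have different spectra.
\end{theorem}
\begin{proof} See Appendix~\ref{ap:conn}. \end{proof}

Without the requirement of connectedness we gain one order, and in odd dimension we meet a matching upper bound.

\begin{theorem}\label{th:sharp}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] There are closed, disconnected Riemannian $d$-manifolds, one orientable and the other not, that are isospectral up to order $d-2$.
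\item[(b)] If $d$ is odd, a closed Riemannian $d$-manifold $\M$, connected or not, is orientable if and only if
\begin{equation}\label{eq:dual}
\Spec_{\Lambda^p}(\M)=\Spec_{\Lambda^{d-p}}(\M)
\end{equation}
for all $1\le p\le d-1$.
\end{enumerate}
Thus, for odd $d$, the least order that decides the orientability of all closed, possibly disconnected, $d$-manifolds is $d-1$.
\end{theorem}
\begin{proof} See Appendix~\ref{ap:sharp}. \end{proof}

\section{Manifold Classification}\label{sec:class}

\subsection{Filter Banks with Uninformative Inputs}
As in \cite{tnn}, a filter $\mathbf h(\Delta)$ multiplies the coefficient of the $i$th orthonormal eigenfield $\boldsymbol\phi_i$ by a real frequency response $\hat h(\lambda_i)$. An intrinsic uninformative input is white noise, the formal series $\mathbf W=\sum_ig_i\boldsymbol\phi_i$ with independent standard Gaussian coefficients.

\begin{corollary}\label{co:class}
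Let a fair coin choose one of two manifolds that are isospectral up to order $k$. Feed finitely many independent white noises, of types of order at most $k$, to finitely many filters with $\sum_i\hat h(\lambda_i)^2<\infty$. Any classifier that observes only the $L^2$ inner products between outputs of equal type is correct with probability exactly $1/2$.
\end{corollary}
\begin{proof}
The observations are
\[
\langle\mathbf h_a(\Delta)\mathbf W^q,\mathbf h_b(\Delta)\mathbf W^r\rangle=\sum_i\hat h_a(\lambda_i)\hat h_b(\lambda_i)\,g_i^qg_i^r.
\]
These series converge absolutely almost surely, and their joint law depends only on the spectra.
\end{proof}

The corollary applies to the pairs of Theorem~\ref{th:all} for every $k$, and to those of Theorem~\ref{th:conn} for $k\le d-3$. It makes no claim about networks with pointwise non-linearities, which can use the eigenfields as well as the eigenvalues.

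\subsection{A Four-Dimensional Example}
For $d=4$, the proof of Theorem~\ref{th:conn} uses a $\T^2$-bundle over a sphere with seven cyclically arranged handles. Table~\ref{tab:ex} lists the data. Here $A\in GL_2(\Z)$ is hyperbolic with $\det A=-1$, the sheaf is $U_e=\mathrm{diag}(u_1,u_2)$, and $\M_\pm$ is the double cover whose sheets are exchanged over the handles where $\varepsilon_\pm=-1$.

\begin{table}[t]
\centering
\begin{tabular}{|c|ccccccc|}
\hline
Handle & 0&1&2&3&4&5&6\\ \hline
$u_1$ & $-$&$+$&$+$&$-$&$+$&$-$&$-$\\
$u_2$ & $+$&$+$&$-$&$+$&$-$&$-$&$-$\\
$\varepsilon_+=u_1u_2$ & $-$&$+$&$-$&$-$&$-$&$+$&$+$\\
$\varepsilon_-$ & $+$&$-$&$+$&$-$&$-$&$-$&$+$\\ \hline
$A_e$ & $A$&$-I$&$A$&$-A$&$-A$&$-I$&$I$\\ \hline
\end{tabular}
\caption{Data for Theorem~\ref{th:conn} in dimension four}\label{tab:ex}
\end{table}

Zero-frequency functions and vector fields that are odd under the exchange of sheets see the sign patterns $\varepsilon_\pm$, $\varepsilon_\pm u_1$ and $\varepsilon_\pm u_2$. All six are cyclic shifts of one sequence, so the spectra agree. The vertical two-form sees $\varepsilon_\pm u_1u_2$, which is trivial only for $\M_+$.

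\section{Conclusions}\label{sec:concl}
We realized orthogonal cellular sheaves inside tangent bundles so that parallel transport is decoupled from the gluing maps. This showed that the Connection Laplacian spectra of all orders do not determine the Hodge spectrum for $d\ge3$, or the Betti numbers $b_2,\dots,b_{d-2}$ for $d\ge5$. It also showed that, for $d\ge4$, deciding orientability takes an order between $d-2$ and $d$.

We have found the exact order only for odd $d$ and with disconnected manifolds admitted. For connected manifolds with $d\ge4$, our bounds leave the values $d-2$ and $d-1$, and also $d$ when $d$ is even. We give no connected counterexample to the audibility of orientability in dimensions two and three, so the comparison of a torus with a Klein bottle under arbitrary metrics is not settled here. We also do not know whether the spectra of all orders determine $b_1$.

\appendix

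\subsection{Proof of Proposition~\ref{pr:steer}}\label{ap:steer}
For a unit vector $a$, let $R_a=I-2aa^T$. This matrix is symmetric, has square $I$, and has trace $n-2$. For orthogonal unit vectors $a,b$ and $t\in\R$,
\begin{equation}\label{eq:pair}
e^{-tR_b}e^{tR_a}=\exp\big(2t(bb^T-aa^T)\big).
\end{equation}
The finite products of the matrices \eqref{eq:pair} form a subgroup of $SL_n(\R)$. By diagonalization, it contains all symmetric positive definite matrices of determinant one. It is normalized by $SO(n)$, so by the polar decomposition it is normal. Every proper normal subgroup of $SL_n(\R)$ is central, so the subgroup is all of $SL_n(\R)$.

Hence each $G_j$ is a product of factors $e^{tR_a}$ whose times $t$ add up to zero. Concatenate these $r$ lists of times, each read from right to left, into one list $t_1,\dots,t_m$. For a given $j$, define reflections $R_{j,1},\dots,R_{j,m}$ as follows. In the $j$th block, use the reflections of the product for $G_j$. In all other blocks, use one fixed reflection. Each of those blocks multiplies to $I$, so
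\[
e^{t_mR_{j,m}}\cdots e^{t_1R_{j,1}}=G_j.
\]
Choose smooth functions $\varphi_1,\dots,\varphi_m$ of integral one, supported in successive disjoint closed subintervals of $(0,1)$. Put
\[
\sigma=\sum_it_i\varphi_i,\qquad S_j=\sum_it_i\varphi_iR_{j,i},
\]
and solve $H_j'=S_jH_j$ with $H_j(0)=I$. Then $H_j(1)=G_j$ and $S_j^2=\sigma^2I$. Finally,
\[
w(s)=\det H_j(s)=\exp\Big((n-2)\int_0^s\sigma\Big)
\]
is independent of $j$, equals $1$ near both endpoints, and is identically $1$ if $n=2$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:split}}\label{ap:split}
Complexification does not change the spectra. Lift a square-integrable signal $\F$ on $\M=\X/\Gamma$ to $\X$, and define
\[
\F_\xi=\int_{\T^n}e^{-2\pi i\xi\cdot y}\,t_y^*\F\,\dd y.
\]
Since $\gamma t_y\gamma^{-1}=t_{\gamma y}$ and $\F$ is $\Gamma$-invariant, we have $\F_{\gamma\cdot\xi}=\gamma_*\F_\xi$. By hypothesis, $\Gamma$ acts freely on $\Z^n\setminus\{0\}$, so each nonzero frequency is $\gamma\cdot\xi$ for a unique pair $(\gamma,\xi)\in\Gamma\times\Omega$.

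Let $\mathcal D\subset\widehat\B$ be a relatively compact measurable fundamental domain for $\Gamma$. Parseval's identity on the fibers, followed by unfolding, gives
\begin{align}
\int_\M|\F|^2&=\int_\M|\F_0|^2+\sum_{\xi\in\Omega}\sum_{\gamma\in\Gamma}\int_{\mathcal D\times\T^n}|\gamma_*\F_\xi|^2\nonumber\\
&=\int_\M|\F_0|^2+\sum_{\xi\in\Omega}\int_\X|\F_\xi|^2.\label{eq:unfold}
\end{align}
Thus $\F\mapsto(\F_0,(\F_\xi)_{\xi\in\Omega})$ is an isometry. It is onto: for any square-summable family, the terms of $\F_0+\sum_{\xi,\gamma}\gamma_*\F_\xi$ have distinct frequencies, and the same computation shows that the series converges locally in $L^2$ to a $\Gamma$-invariant signal.

Translations and elements of $\Gamma$ are isometries, so they commute with $\nabla$. In particular, $(\nabla\F)_\xi=\nabla\F_\xi$ in the sense of distributions. Applying the previous argument to $\nabla\F$ shows that $\F$ has finite energy exactly when the energies of its components have a finite sum, and that \eqref{eq:unfold} then holds for the energies. Therefore $-\Delta$ is unitarily equivalent to the direct sum of the operators associated with these energies. Each summand has discrete spectrum because $-\Delta$ does, and \eqref{eq:split} follows. \hfill$\square$

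\subsection{Proof of Theorem~\ref{th:all}}\label{ap:all}
\emph{Construction.} Let
\[
C=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad O=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
The eigenvalues of $C$ are $\mu$ and $\mu^{-1}$, with $\mu>1$. By Proposition~\ref{pr:steer}, there is an admissible $2\times2$ path $H_0$ with $w\equiv1$ and $OH_0(1)=C$. For (a), set $n=2$ and
\[
H=H_0,\quad A_+=C,\quad U_+=O,\quad K=-I.
\]
For (b), set $n=4$ and
\begin{gather*}
H=H_0\oplus H_0,\qquad A_+=C\oplus C,\\
U_+=O\oplus O,\qquad K=I\oplus(-I).
\end{gather*}
In both cases $H$ is admissible, and $K$ is an orthogonal involution commuting with $A_+$ and with every $H(s)$. Put $A_-=KA_+$ and $U_-=KU_+$, so that $U_\pm H(1)=A_\pm$.

Let $Y$ be a flat torus of dimension $d-n-1$, possibly a point. Let $\B=(\R/2\Z)\times Y$, with the single collar $[0,1]\times Y$. Define $\M_\pm$ as the realization with data $(U_\pm,A_\pm,H)$. It is connected, and it is orientable because $\det A_\pm=1$.

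\emph{Isospectrality.} Extend $H$ by its final value on $[1,2]$. Over $2j\le s\le2j+2$, the covering $\R\times Y\times\T^n$ of $\M_\pm$ has the metric
\[
\dd s^2+g_Y+|H(s-2j)A_\pm^j\,\dd x|^2.
\]
By the properties of $K$, this is the same metric for both signs. So the two manifolds have the same covering $\X$, with the same translations.

The matrices $A_\pm$ are symmetric and have no eigenvalue of modulus one. If $\xi\ne0$ and $A_+^j\xi\in\{\xi,K\xi\}$, then $A_+^{2j}\xi=\xi$, which forces $j=0$. Thus $\langle A_+\rangle$ acts freely on the collection of sets $\{\xi,K\xi\}$ with $\xi\neq0$. Choose one such set from each orbit, and let $\Omega$ be their union. Since $K\Omega=\Omega$,
\[
\Z^n\setminus\{0\}=\bigsqcup_{j\in\Z}A_+^j\Omega=\bigsqcup_{j\in\Z}A_-^j\Omega.
\]
By Proposition~\ref{pr:split}, the oscillating parts agree for every type.

The reflection $\mathrm{diag}(1,-1)$ conjugates $O$ to $-O$. Hence $U_+$ and $U_-$ are conjugate in $O(n)$, and $\V_{U_+}$ and $\V_{U_-}$ are isomorphic flat Euclidean bundles. By Proposition~\ref{pr:zero}, the zero-frequency parts also agree for every type.

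\emph{Part (b).} The manifold $\M_\pm$ is the product of $Y$ with the mapping torus of $A_\pm$. By the Wang sequence, the $p$th Betti number of that mapping torus is $m_p+m_{p-1}$, where $m_p=\dim\ker(\Lambda^pA_\pm-I)$. The matrix $A_\pm$ is diagonalizable, with eigenvalues $\mu,\mu^{-1},\pm\mu,\pm\mu^{-1}$. So $(m_0,\dots,m_4)$ is $(1,0,4,0,1)$ for $A_+$ and $(1,0,2,0,1)$ for $A_-$. The Poincar\'e polynomials of $\M_+$ and $\M_-$ therefore differ by $2z^2(1+z)^{d-4}$, as claimed.

\emph{Part (a).} First let $d=3$. We use the following consequence of the equality of analytic and Reidemeister torsion \cite{cheeger,muller}. On a closed oriented Riemannian manifold, the number
\[
\prod_p|\mathrm{Tors}\,H_p(\M;\Z)|^{(-1)^p}
\]
is determined by the Hodge spectra of all degrees together with the $L^2$ covolumes of the lattices of harmonic forms with integer periods.

All four Betti numbers of $\M_\pm$ equal one. Since $\det H=1$, the forms
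\[
1,\quad \tfrac12\dd s,\quad \dd x_1\wedge\dd x_2,\quad \tfrac12\dd s\wedge\dd x_1\wedge\dd x_2
\]
are harmonic. They generate these lattices, and they have the same norms on both manifolds. The scalar spectra agree. If the Hodge spectra on one-forms agreed, the Hodge star would give agreement in all degrees. Only $H_1$ can have torsion on a closed oriented three-manifold, so its torsion subgroups would have equal orders. However,
\[
H_1(\M_\pm;\Z)=\Z\oplus\mathrm{coker}(\pm C-I),
\]
with $|\det(C-I)|=1$ and $|\det(-C-I)|=5$. Hence the Hodge spectra on one-forms differ.

For $d>3$, let $\theta_p^\pm$ be the Hodge heat traces of this three-dimensional pair, and let $\theta_Y>0$ be the scalar heat trace of $Y$. The Hodge heat trace of $\M_\pm$ on one-forms is $(\theta_1^\pm+(d-3)\theta_0^\pm)\theta_Y$. Since $\theta_0^+=\theta_0^-$ and $\theta_1^+\ne\theta_1^-$, the two traces differ. \hfill$\square$

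\subsection{Proof of Theorem~\ref{th:conn}}\label{ap:conn}
\emph{The group.} For any $n\ge2$, let $A\in GL_n(\Z)$ be the negative of the companion matrix of $z^n-z-1$. Then $\det A=-1$, and $A$ has no eigenvalue of modulus one. Indeed, a root with $|z|=1$ would satisfy $|z+1|=1$, so it would be a primitive cube root of unity. Then $(z^n)^3=1$ while $(z+1)^3=-1$, a contradiction.

Take $n=d-2$ and
\[
\Gamma_0=\{\pm A^j:j\in\Z\}\cong\Z\times\Z/2.
\]
No element of $\Gamma_0$ other than $I$ has the eigenvalue $1$. Define two characters of $\Gamma_0$ by $\chi_+=\det$ and $\chi_-(\pm A^j)=\pm1$. The pair $(\chi_+,\chi_-)$ maps $\{I,-I,A,-A\}$ bijectively onto $\{\pm1\}^2$.

\emph{The base.} Let $\bF$ be the field with $2^{n+1}$ elements, let $\zeta$ generate $\bF^\times$, and put $N=2^{n+1}-1$. From a sphere, remove $2N$ disjoint discs forming two orbits of a rotation of order $N$. Join the two orbits equivariantly by $N$ cylinders, so as to obtain an oriented surface $\B$. Give $\B$ a rotation-invariant metric in which each handle contains a product collar.

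We index the collars by $e\in\bF^\times$, so that the rotation sends $C_e$ to $C_{\zeta e}$ and preserves $s$. The complement of the collars is connected, so the graph of $\B$ has one node and $N$ loops.

For $\eta\in\bF$, define signs on the edges by
\[
\psi_\eta(e)=(-1)^{\Tr(\eta e)},
\]
where $\Tr:\bF\to\bF_2$ is the field trace. Then $\psi_\eta\psi_{\eta'}=\psi_{\eta+\eta'}$, and $\psi_\eta\equiv1$ only for $\eta=0$.

\emph{The manifolds.} Choose a basis $\alpha_1,\dots,\alpha_n,\beta$ of $\bF$ over $\bF_2$. Write
\[
\alpha_J=\sum_{i\in J}\alpha_i,\qquad \eta_+=\alpha_{[n]},\qquad \eta_-=\beta.
\]
Let $U_e=\mathrm{diag}(\psi_{\alpha_1}(e),\dots,\psi_{\alpha_n}(e))$. Let $A_e$ be the element of $\{I,-I,A,-A\}$ with
\begin{equation}\label{eq:Ae}
\chi_+(A_e)=\psi_{\eta_+}(e),\qquad \chi_-(A_e)=\psi_{\eta_-}(e).
\end{equation}
Then $\det A_e=\det U_e$, so a realization exists.

Since $\eta_+$ and $\eta_-$ are linearly independent over $\bF_2$, both $A$ and $-I$ occur among the $A_e$. The monodromy group is therefore $\Gamma_0$, and the realization is $\X/\Gamma_0$. Set
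\[
\M_\pm=\X/\ker\chi_\pm.
\]
Both manifolds are closed and connected. The first is orientable. The second is not, because $A\in\ker\chi_-$.

\emph{The spectra.} Fix a type $\E$ of order $k$. Both kernels have index two in $\Gamma_0$. By Proposition~\ref{pr:split}, both oscillating parts consist of two copies of that of $\X/\Gamma_0$.

By Proposition~\ref{pr:zero}, the zero-frequency part of $\M_\pm$ is the spectrum of $Q$ on the double cover $\widehat\B/\ker\chi_\pm$ of $\B$. Split the sections there into even and odd ones under the exchange of sheets. The even sections contribute $\Spec^0_\E(\X/\Gamma_0)$ in both cases. By \eqref{eq:Ae}, the odd ones are the sections of $\E(\cT\B\oplus\V_U)\otimes\cL_{\psi_{\eta_\pm}}$. By Proposition~\ref{pr:par}, they contribute
\begin{equation}\label{eq:odd}
\biguplus_{|J|\le k}\Sigma_J(\psi_{\eta_\pm+\alpha_J}).
\end{equation}

Let the rotation act on $\cT\B\oplus\R^n$ by its differential on the first summand and by the identity on the second. It preserves $\E_J$, $\sigma$, $w$ and the operators $L_j$. It pulls $\cL_{\psi_\eta}$ back to $\cL_{\psi_{\zeta\eta}}$. Since $\zeta$ generates $\bF^\times$, we obtain
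\begin{equation}\label{eq:shift}
\Sigma_J(\psi_\eta)=\Sigma_J(\psi_{\eta'})\quad\text{for all }\eta,\eta'\ne0.
\end{equation}
Now $\eta_-+\alpha_J$ is never zero, and $\eta_++\alpha_J$ is zero only for $J=[n]$. If $k\le n-1=d-3$, this index does not occur in \eqref{eq:odd}. By \eqref{eq:shift}, the two unions then agree term by term, and $\Spec_\E(\M_+)=\Spec_\E(\M_-)$.

\emph{Separation at order $d-2$.} For $\E=\Lambda^n$, the same argument matches all terms except $J=[n]$. The bundle $\E_{[n]}$ is the line spanned by $v_1\wedge\dots\wedge v_n$, and $Q$ on it is a weighted Schr\"odinger form with potential $n\sigma^2$. For $\M_+$ it acts on functions, and for $\M_-$ on sections of the nontrivial real line bundle $\cL_{\psi_{\eta_-+\eta_+}}$.

Suppose that the two lowest eigenvalues were equal, and let $\f$ be a real lowest eigensection for $\M_-$. The function $|\f|$ has the same Rayleigh quotient as $\f$. It would thus be a ground state of the scalar problem, and so strictly positive. But a nontrivial real line bundle has no nowhere vanishing section. The remaining terms therefore differ. All multiplicities are finite, so the full spectra differ too. \hfill$\square$

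\subsection{Proof of Theorem~\ref{th:sharp}}\label{ap:sharp}
\emph{Part (a).} Let $n=d-1\ge2$, and let $A$ be the matrix from the start of Appendix~\ref{ap:conn}. Take $\B=\R/2\Z$ with the collar $[0,1]$. For each of the $2^n$ diagonal sign matrices $D$, let $\N_D$ be a realization of $D$. Its gluing map is $A^2$ if $\det D=1$, and $A$ if $\det D=-1$. By Proposition~\ref{pr:steer}, we can use one profile for all $D$.

The manifold $\N_D$ is orientable exactly when $\det D=1$. Its double cover $\N_D'$ over $\R/4\Z$ is always orientable. Define
\[
\M_\pm=\bigsqcup_{\det D=\pm1}(\N_D\sqcup\N_D)\ \sqcup\bigsqcup_{\det D=\mp1}\N_D'.
\]
Then $\M_+$ is orientable and $\M_-$ is not.

Fix a type of order $k\le n-1$. By Proposition~\ref{pr:split}, $\N_D'$ and $\N_D\sqcup\N_D$ have the same oscillating part. Hence so do $\M_+$ and $\M_-$. The flat bundle of $\N_D'$ has holonomy $D^2=I$. By Proposition~\ref{pr:zero}, its zero-frequency part is independent of $D$, and it occurs $2^{n-1}$ times on each side.

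By Proposition~\ref{pr:par}, what remains for $\M_\pm$ is two copies of
\[
\biguplus_{|J|\le k}\ \biguplus_{\det D=\pm1}\Sigma_J(D^J).
\]
For each $J$ in this union, choose $i\notin J$. Changing the sign of $D_{ii}$ reverses $\det D$ and preserves $D^J$. So the unions for the two signs agree.

\emph{Part (b).} If $\M$ is orientable, the Hodge star is a parallel bundle isometry, which gives \eqref{eq:dual}. Conversely, suppose that \eqref{eq:dual} holds and that $\M$ has a non-orientable component.

Let $\cP$ be the orthonormal frame bundle of $\M$. Give it the metric for which the Levi-Civita horizontal spaces project isometrically to $\cT\M$ and are orthogonal to the fibers, which carry a fixed bi-invariant metric of $O(d)$. Let $\kappa_t$ be the scalar heat kernel of $\cP$.

A $p$-form is an equivariant function $\cP\to\Lambda^p\R^d$. On such functions the nonnegative Laplacian of $\cP$ acts as $\nabla^*\nabla+c_p$, where $c_p$ is the Casimir constant of $\Lambda^p$ \cite[Ch.~5]{bgv}. Averaging over $O(d)$ projects onto the equivariant functions. Taking the trace of the heat operator composed with this projection gives
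\begin{equation}\label{eq:trace}
e^{-tc_p}Z_p(t)=\int_{O(d)}\int_\cP \kappa_t(u,uG)\,\tau_p(G)\,\dd u\,\dd G.
\end{equation}
Here $Z_p$ is the heat trace of the Connection Laplacian on $p$-forms, $\tau_p(G)$ is the trace of $\Lambda^pG$, and $\dd G$ is the Haar probability measure.

We have $c_{d-p}=c_p$ and $\tau_{d-p}(G)=\det(G)\,\tau_p(G)$. Let $O^-$ be the set of orthogonal matrices of determinant $-1$, and let $\cP'$ be the part of $\cP$ over the non-orientable components. For $G\in O^-$, the frames $u$ and $uG$ lie in the same component of $\cP$ exactly when $u\in\cP'$. Let $\nu_t$ be the probability measure on $\cP'\times O^-$ with density proportional to $\kappa_t(u,uG)$. Subtracting \eqref{eq:trace} for $d-p$ from \eqref{eq:trace} for $p$, and using \eqref{eq:dual}, yields
\[
\int\tau_p(G)\,\dd\nu_t=0,\qquad 1\le p\le d-1.
\]
In the identity $\det(I-G)=\sum_{p=0}^d(-1)^p\tau_p(G)$, the terms $p=0$ and $p=d$ both equal $1$ on $O^-$, because $d$ is odd. Consequently,
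\begin{equation}\label{eq:two}
\int\det(I-G)\,\dd\nu_t=2\qquad\text{for all }t>0.
\end{equation}

We now let $t\to0$. Varadhan's formula \cite{varadhan}, \cite[Ch.~5]{hsu} states that, on a closed connected Riemannian manifold, $-4t\log\kappa_t(u,u')\to\dist(u,u')^2$ uniformly. It follows that $\nu_t$ concentrates on the set where the continuous function $\dist(u,uG)$ attains its minimum $\ell$ over $\cP'\times O^-$. Indeed, outside any open neighborhood of that set, the squared distance is at least $\ell^2+3\delta$ for some $\delta>0$. It is at most $\ell^2+\delta$ on a set of positive measure. The ratio of the masses of these two sets is $O(e^{-\delta/4t})$.

A path from $u$ to $uG$, with $G\in O^-$, projects to an orientation-reversing loop in $\M$. The projection is no longer than the path, with equality only if the path is horizontal. Conversely, every orientation-reversing loop lifts to a horizontal path of this kind and of equal length. At a minimizer $(u,G)$, a shortest path from $u$ to $uG$ is therefore the horizontal lift of a loop that is shortest among all orientation-reversing loops, with any base point.

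Such a loop is a nonconstant smooth closed geodesic, since otherwise it could be shortened within its free homotopy class. Parallel transport around it fixes its velocity, and $G$ is the matrix of this transport in the frame $u$. Hence $\det(I-G)=0$ at every minimizer. The integral in \eqref{eq:two} thus tends to $0$, a contradiction.

Finally, \eqref{eq:dual} involves only types of order at most $d-1$. Together with part (a), this proves the last assertion of the theorem. \hfill$\square$

\end{document}
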